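# A Short Reduction of Lattice Polyhedra of Modular Characteristic to Submodular Flows

Claude

*Autonomous unpublished manuscript*

**Abstract** Fujishige and Peis showed that a lattice polyhedron of modular characteristic is an Edmonds-Giles polyhedron, on a digraph read off from an arbitrary maximal chain, provided that the lattice is distributive. They also showed that distributivity holds if neighbouring lattice elements have different rows. We give a short proof of both results from one lemma about a pair of neighbouring elements. The reduction uses neither the characterization of distributive lattices by excluded sublattices nor Birkhoff's representation theorem. It also holds for every lattice polyhedron of modular characteristic, without either extra hypothesis, if the right-hand side of each cut is taken to be the minimum over the lattice elements assigned to it.

## 1 Introduction

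Many integrality theorems in combinatorial optimization concern systems $Ax\le f$ with a $\{-1,0,1\}$-matrix $A$ and a submodular right-hand side $f$. Two general models for such systems are the submodular flows of Edmonds and Giles [2], whose rows are cuts of a digraph, and the lattice polyhedra of Hoffman and Schwartz [7] and Gröflin and Hoffman [6], whose rows are indexed by an abstract lattice. Combinatorial algorithms are available for the first model, so it is useful to know when the second reduces to it.

### 1.1 Lattice polyhedra

Let $(L,\preceq,\wedge,\vee)$ be a finite lattice with least element $m$ and greatest element $M$, and let $E$ be a finite set. A function $f:L\to\mathbb R$ is *submodular* if $f(i)+f(j)\ge f(i\wedge j)+f(i\vee j)$ for all $i,j\in L$. For a matrix $A\in\{-1,0,1\}^{L\times E}$, we write $\chi(i)$ for row $i$ and $\chi(i,e)$ for its entry in column $e$.

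**Definition 1** ([6]) Let $f$ be submodular on $L$ and let $c,d\in\mathbb R^E$. The set
$$\mathbb P(A,f)=\{x\in\mathbb R^E\mid Ax\le f,\ c\le x\le d\}$$
is a *lattice polyhedron of modular characteristic* if, for all $i,j,k\in L$ and $e\in E$:

- (C1) $i\prec j\prec k$ and $\chi(i,e)=\chi(k,e)\ne0$ imply $\chi(j,e)=\chi(i,e)$;
- (C2) $i\prec j$ implies $\chi(i,e)\,\chi(j,e)\ge0$;
- (M) $\chi(i)+\chi(j)=\chi(i\wedge j)+\chi(i\vee j)$.

The variant $Ax\ge f$ with $f$ supermodular takes this form after multiplication by $-1$. Gröflin and Hoffman [6] proved that these systems are totally dual integral.

**Our contribution.** We reprove the reduction of Fujishige and Peis [5] from these polyhedra to submodular flows. Their reduction applies when $L$ is distributive, and they derive distributivity from the condition
$$\chi(i)\neq\chi(j)\quad\text{whenever $i$ is a lower neighbour of $j$.}\tag{$*$}$$
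We map $L$ directly onto a ring family (Theorem 1) and show that the rows of $A$ are the cuts of the corresponding sets (Theorem 2). This needs neither distributivity nor $(*)$. Theorem 2 of [5] is the last assertion of our Theorem 1, and Theorem 3 of [5] is our Corollary 1.

## 2 Preliminaries and Definitions

From now on, $\mathbb P(A,f)$ is a lattice polyhedron of modular characteristic. As in [5], we assume that $\chi(m)=\chi(M)=0$ and that $A$ has no zero column. Neither assumption restricts the polyhedra covered. One may adjoin a new least or greatest element with zero row and $f$-value $0$, and a zero column can be modelled by a loop.

**Neighbours and ring families.** An element $a$ is a *lower neighbour* of $b$ if $a\prec b$ and no element lies strictly between them. A *ring family* is a family of sets closed under intersection and union. Every ring family is a distributive lattice.

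**Edmonds-Giles polyhedra.** Let $G=(V,E)$ be a digraph, not necessarily connected. For $X\subseteq V$, let $\Delta^+(X)$ be the set of arcs leaving $X$ and $\Delta^-(X)$ the set of arcs entering $X$. A ring family $\mathscr F\subseteq2^V$ and a submodular function $g:\mathscr F\to\mathbb R$ define the *Edmonds-Giles polyhedron*
$$\mathbb P_{\rm EG}(G,\mathscr F,g)=\{x\in\mathbb R^E\mid x(\Delta^+(X))-x(\Delta^-(X))\le g(X)\ \ \forall X\in\mathscr F,\ \ c\le x\le d\}.$$

**Earlier reductions.** Schrijver [8] reduced the distributive case to this model, using the join-irreducible elements of $L$ as vertices (see the discussion in [5]). Fujishige and Peis [5] found that the digraph can be read off from any maximal chain, and we use their construction. Their proof has four steps:

1. Under $(*)$, exclude the sublattices $N_5$ and $M_3$, after arranging that certain of their elements are neighbours in $L$.
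2. Pass to a lattice of ideals by Birkhoff's representation theorem [1].
3. Show by an extremal argument that every column is nonzero somewhere on the chain.
4. Expand the rows by a summation lemma for modular set functions [4, Lemma 7.5].

Below, the first two steps give way to a short calculation with (M) and (C2). The last two become a single telescoping sum, valid in the original lattice.

**Sources of the method.** Summing the increments of a modular function along a chain is classical in the theory of valuations [1]. Recording the steps at which the meet of an element with a fixed chain increases is a familiar device of Jordan-Hölder type; see Stanley [9] and, for an explicit use, Foldes and Woodroofe [3, Section 4]. Transferring a submodular function by minimizing over fibres is also standard. What we add is the second part of Lemma 1 and the resulting direct proof.

## 3 Modular characteristic and Edmonds-Giles polyhedra

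We begin with a single pair of neighbours. Condition (C2) enters through the fact that the rows of two comparable elements differ by at most $1$ in each entry.

**Lemma 1** *Let $a$ be a lower neighbour of $b$ and put $\delta=\chi(b)-\chi(a)$. For $i\in L$, let $h(i)=0$ if $i\wedge b\preceq a$, and $h(i)=1$ otherwise. Then*
$$\chi(i\wedge b)-\chi(i\wedge a)=h(i)\,\delta.\tag{1}$$
*If $\delta\ne0$, then $h(i\wedge j)=\min\{h(i),h(j)\}$ and $h(i\vee j)=\max\{h(i),h(j)\}$ for all $i,j\in L$.*

*Proof* If $h(i)=0$, then $i\wedge b=i\wedge a$ and both sides of (1) vanish. If $h(i)=1$, then $i\wedge b$ and $a$ have join $b$ and meet $i\wedge a$, so (1) is (M) for this pair.

By (M), equation (1) can also be written as
$$\chi(i\vee b)-\chi(i\vee a)=(1-h(i))\,\delta.\tag{2}$$
Expand each term on the left below by (M), and apply (1) in the first line and (2) in the second:
$$\begin{aligned}
\chi\big((i\wedge b)\vee(j\wedge b)\big)-\chi\big((i\wedge a)\vee(j\wedge a)\big)&=\big(h(i)+h(j)-h(i\wedge j)\big)\,\delta,\\
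\chi\big((i\vee b)\wedge(j\vee b)\big)-\chi\big((i\vee a)\wedge(j\vee a)\big)&=\big(1-h(i)-h(j)+h(i\vee j)\big)\,\delta.
\end{aligned}$$
Each left-hand side is the difference of the rows of two comparable elements. If $\delta\neq0$, it follows from (C2) that neither coefficient of $\delta$ equals $2$. Thus $h(i)=h(j)=1$ forces $h(i\wedge j)=1$, and $h(i)=h(j)=0$ forces $h(i\vee j)=0$. The remaining cases hold because $h$ is order-preserving. ∎

Fix any maximal chain $m=z_0\prec z_1\prec\dots\prec z_n=M$, and define
$$\delta_k=\chi(z_k)-\chi(z_{k-1}),\qquad V=\{k\mid\delta_k\ne0\},\qquad S(i)=\{k\in V\mid i\wedge z_k\not\preceq z_{k-1}\}.$$
Summing (1) over the pairs $(a,b)=(z_{k-1},z_k)$ gives
$$\chi(i)=\sum_{k=1}^n\big(\chi(i\wedge z_k)-\chi(i\wedge z_{k-1})\big)=\sum_{k\in S(i)}\delta_k\qquad(i\in L).\tag{3}$$

**Theorem 1** *For a lattice polyhedron of modular characteristic, the map $S$ satisfies*
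$$S(i\wedge j)=S(i)\cap S(j),\qquad S(i\vee j)=S(i)\cup S(j)\qquad(i,j\in L).$$
*Hence $\mathscr F=\{S(i)\mid i\in L\}$ is a ring family. If $(*)$ holds, then $S$ is injective, and so $L$ is distributive.*

*Proof* The two identities are Lemma 1, applied to $(z_{k-1},z_k)$ for each $k\in V$. Suppose that $S(i)=S(j)$ with $i\ne j$. Then $S$ is constant on the interval from $i\wedge j$ to $i\vee j$, and by (3) so is $\chi$. This interval contains a pair of neighbours, so $(*)$ fails. ∎

### 3.1 Reduction to Edmonds-Giles polyhedra

**Construction of the digraph.** Let $e\in E$. The sequence $\chi(z_0,e),\dots,\chi(z_n,e)$ starts and ends with $0$. It is not identically zero, since otherwise (3) would make column $e$ zero. Its nonzero terms have the same sign by (C2), and they are consecutive by (C1). So there is exactly one index $s$ with $\delta_s(e)=1$ and exactly one index $t$ with $\delta_t(e)=-1$, and $\delta_k(e)=0$ for all other $k$.

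We regard $e$ as an arc from $s$ to $t$. This defines a digraph $G=(V,E)$ that depends only on the rows of the chain.

**Theorem 2** *Let $\mathbb P(A,f)$ be a lattice polyhedron of modular characteristic, and let $G$, $S$ and $\mathscr F$ be obtained as above from any maximal chain. Then*
$$g(X)=\min\{f(i)\mid i\in L,\ S(i)=X\}\qquad(X\in\mathscr F)$$
*is submodular, and $\mathbb P(A,f)=\mathbb P_{\rm EG}(G,\mathscr F,g)$. If $(*)$ holds, then $g(S(i))=f(i)$ for all $i\in L$.*

*Proof* By (3), the entry $\chi(i,e)$ is $1$ if the arc $e$ leaves $S(i)$, is $-1$ if it enters $S(i)$, and is $0$ otherwise. That is,
$$\chi(i)^Tx=x(\Delta^+(S(i)))-x(\Delta^-(S(i))).\tag{4}$$
Keeping the strongest inequality for each set $S(i)$ gives the equality of the two polyhedra.

For $X,Y\in\mathscr F$, let $i$ and $j$ attain the minima that define $g(X)$ and $g(Y)$. By Theorem 1,
$$g(X)+g(Y)=f(i)+f(j)\ge f(i\wedge j)+f(i\vee j)\ge g(X\cap Y)+g(X\cup Y).$$
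The last assertion follows from the injectivity of $S$. ∎

For distributive $L$, the reduction is stated in [5] in the following notation, which comes from Birkhoff's theorem. The lattice $L$ is identified with the lattice $\mathscr D(P)$ of ideals (down-closed subsets) of its poset $P$ of join-irreducible elements. The chain becomes $z_k=\{p_1,\dots,p_k\}$ for a linear extension $p_1,\dots,p_n$ of $P$. The digraph $G'$ of [5] has vertex set $P$, and its arc $e$ runs from $p_s$ to $p_t$, with $s$ and $t$ as above. We need this identification only to express the result in the same form.

**Corollary 1** ([5, Theorem 3]) *If $\mathbb P(A,f)$ has modular characteristic and $L=\mathscr D(P)$, then $\mathbb P(A,f)=\mathbb P_{\rm EG}(G',\mathscr D(P),f)$, whether or not $(*)$ holds.*

*Proof* An ideal $I$ satisfies $I\cap z_k\not\subseteq z_{k-1}$ exactly when $p_k\in I$. Hence $S(I)=\{k\in V\mid p_k\in I\}$. So an arc leaves or enters $I$ in $G'$ exactly when it leaves or enters $S(I)$ in $G$, respectively. Now apply (4). ∎

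**Remark** The minimum in Theorem 2 cannot be avoided in general. Take any finite lattice $K$ with a submodular function $f$, and a single column equal to $1$ on $K$. Adjoin new least and greatest elements with zero rows and $f$-value $0$. This gives a lattice polyhedron of modular characteristic, whose lattice need not be distributive and whose system $Ax\le f$ says $x\le\min_{i\in K}f(i)$. Thus, although the chain alone yields the digraph, access to $\mathscr F$ and $g$ depends on how $L$ and $f$ are given. We make no claim about the cost of that access.
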